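\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Risk}{\mathrm{Risk}}

\title{Semi-supervised Community Detection in Sparse Networks\\ via a Tree Similarity Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang and Ke showed that the community of a new node can be predicted almost as well as if all other labels were known, provided that the unlabeled nodes can first be clustered accurately. We determine the optimal error without this assumption, for degree-corrected block models with a fixed number of communities, comparable connection probabilities, and bounded, uninformative expected degrees. Each community has its own small labeling rate, and the new node has a large expected degree $D\le n^{1/2-\varepsilon}$. We define a distance $\Delta$ between communities by a finite matrix recursion. Below the Kesten--Stigum and tree reconstruction thresholds, when $\Delta\geq n^{-c}$ for a small $c$ and $D\Delta^2\to\infty$, we find the optimal error exponent with its sharp constant and prove that it has order $D\Delta^2$, uniformly in the connectivity matrix and the labeling rates. An algorithm that knows only the number of communities attains this order if every community has at least of order $D$ labeled nodes. For every integer $r$ we construct a model with $r+3$ well-separated communities in which the exponent has order $D\rho_1^r$, where $\rho_1$ is the rate of the one heavily labeled community. There the result extends to $D$ a small multiple of $\sqrt n$, and consistent prediction is then possible if and only if the expected number of labels is $\gg n^{1-1/(2r)}$.
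\end{abstract}

\section{Introduction}

In a large network, community labels are usually known for only a few nodes, and they are often spread unevenly. A platform may know many members of one interest group and very few members of the others. We consider the prediction problem of Jiang and Ke \cite{JK}. We observe the adjacency matrix $A$ of $n$ nodes in $K$ communities, the labels $Y_{\mathcal L}$ of a subset $\mathcal L$, and the vector $X\in\{0,1\}^n$ of edges of a new node. The goal is to predict the label of the new node.

Under the degree-corrected block model (DCBM) \cite{KN}, Corollary 1 of \cite{JK} bounds the error of the algorithm AngleMin+ by
\begin{equation}\label{JKbound}
\epsilon+\bar C\sum_{k=1}^K\exp\Bigl(-C_0\beta_n^2\|\theta\|_1\min\{\theta^*,\|\theta^{(k)}_{\mathcal L}\|_1\}\Bigr).
\end{equation}
Here $\theta$, $\theta^{(k)}_{\mathcal L}$ and $\theta^*$ are the degree parameters of the existing nodes, of the labeled nodes in community $k$, and of the new node. The number $\beta_n$ is a lower bound on the smallest singular value of the connectivity matrix, and $\epsilon$ bounds the probability that a preliminary clustering of the unlabeled nodes is inaccurate. When that clustering is accurate, their Theorem 3 shows that the exponent is within a constant factor of that of an ideal classifier, which is told every existing label.

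We ask how much of this can survive without the assumption on the preliminary clustering. Two features of (\ref{JKbound}) make the question nontrivial. The new node has its own degree parameter, so a hub may be classified accurately even when no ordinary node can be. Also, each community has its own amount of labeled data, so labels in one community may help to separate two others.

Sharp error exponents for block models are known when almost all labels can be recovered \cite{AS,GMZZ}. For bounded degrees, the literature on revealed labels mainly concerns a typical node. Kanade, Mossel and Schramm \cite{KMS} show that a vanishing fraction of labels gives a vanishing advantage below the reconstruction threshold. Mossel and Xu \cite{MX} and Yu and Polyanskiy \cite{YP} study the optimality of local belief propagation for two communities. Cai, Liang and Rakhlin \cite{CLR} treat local algorithms for general connectivity matrices and note that some pairs of communities may be inseparable. Hubs of preferential attachment networks are classified in \cite{Hub} from the degrees of their neighbors. A hub adds up the tiny advantages of its neighbors, so our problem requires the \emph{order} of the advantage, separately for each pair of communities. These works do not provide it.

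A related qualitative theory says that counts of trees distinguish exactly what color refinement distinguishes \cite{Dv,DGR,GR}, and that the same equivalence governs the associated branching processes \cite{HHL}. B\"oker \cite{Bo} defines a corresponding distance. For error exponents we need a comparison up to constant factors that remains valid as the distance tends to zero.

We introduce a \emph{tree similarity metric} $\Delta$ with this property. Under the conditions of Section 3, and for $\Delta$ at least a small power of $1/n$, we show that $\Delta^2$ is the correct replacement for $\beta_n^2$. Theorem \ref{thm:alg} proves the analogue of (\ref{JKbound}) with $\Delta^2$ and with no term $\epsilon$. Theorems \ref{thm:metric}--\ref{thm:full} give the lower bounds and the sharp constant. Theorem \ref{thm:example} shows that the best classifier can fall short of the ideal exponent by any integer power of the labeling rate, even though $\beta_n$ is constant. To our knowledge, neither the characterization nor this phenomenon was known.

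We borrow the comparison of neighborhoods with trees from \cite{MNS15}, the contraction of small messages in an adapted norm from \cite{JM}, and the comparison of two boundary conditions from \cite{MNS16}. The new step is to run the contraction in a norm built from the metric. It weights each direction by the inverse of the information available in that direction, and it is submultiplicative up to a uniform constant.

\section{Semi-supervised community detection}

\paragraph{2.1 The DCBM model and tree similarity of communities}
The labels $y_1,\dots,y_n\in[K]$ are independent with law $h$. The new node has label $y_{n+1}=k^*$ and degree parameter $\theta_{n+1}=\theta^*$. Given the labels, edges are independent, with probabilities
\[
\Omega_{ij}=\theta_i\theta_jP_{y_iy_j},\qquad 1\le i<j\le n+1,
\]
for a symmetric matrix $P$. Also given the labels, each $i\le n$ is independently put in $\mathcal L$ with probability $\rho_{y_i}$. We assume $Ph=\one$, so that expected degrees do not depend on the community. Write $\theta=(\theta_1,\dots,\theta_n)'$ and
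\[
M=P\,\diag(h),\qquad d=\|\theta\|^2,\qquad D=\theta^*\|\theta\|_1 .
\]
Then $M$ is a stochastic matrix, reversible with respect to $h$, and $D$ is the expected degree of the new node. Products and square roots of vectors are entrywise, and $\circ$ is the entrywise product of matrices. Define
\begin{equation}\label{recursion}
G_0=\one\one'+\diag(\rho),\qquad G_{t+1}=G_t\circ G_t+MG_tM',\qquad G=G_K,
\end{equation}
\begin{equation}\label{Delta}
\Delta_{kl}^2=(e_k-e_l)'MGM'(e_k-e_l),\qquad \Delta=\min_{k\ne l}\Delta_{kl}.
\end{equation}
This is a pseudometric on the communities. The linear part of (\ref{recursion}) resembles SimRank \cite{JW}. The quadratic part is what produces higher powers of $\rho$. Further iterations change only constants.

\begin{lemma}\label{lem:stable}
For every $t$ there is $C(K,t)$ such that $G_t\preceq C(K,t)\,G$ for all stochastic matrices $M$ and all $\rho\in[0,1]^K$.
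\end{lemma}

A \emph{marked tree} $T$ is a finite rooted tree in which some nodes carry a mark from $[K]$. Let $\rho^T$ be the product of $\rho_k$ over its marks. Run the Markov chain $M$ down $T$ from root label $a$, and let $f_T(a)$ be the probability that all marked nodes receive their marks. We say that $T$ \emph{separates} $k$ and $l$ if $(Mf_T)(k)\ne(Mf_T)(l)$.

\begin{lemma}\label{lem:monomial}
For fixed $(h,P)$, uniformly in $\rho\in[0,1]^K$, we have $\Delta_{kl}^2\asymp\max\{\rho^T: T\text{ separates $k$ and $l$}\}$. The maximum of the empty set is $0$.
\end{lemma}

\begin{example}
Suppose that all $\rho_k$ equal $\rho_1$. By induction, $G_0\preceq G\preceq C(K)G_0$, so $\Delta_{kl}^2\asymp\rho_1\sum_a(M_{ka}-M_{la})^2$. With balanced labels, only the distance between rows of $M$ matters. Section 4 shows that unbalanced labels behave very differently.
\end{example}

\paragraph{2.2 The algorithm ColorMin}
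We keep the nearest-angle rule of \cite{JK}. We replace the estimated communities by local colors, and counts by their square roots. Let $S=\{1,\dots,\lfloor n/2\rfloor\}$ and $m=2^K$.
\begin{enumerate}
\item If the connected component of $j\in S$ in $A_{SS}$ has at most $m$ nodes, the \emph{color} of $j$ is the isomorphism type of that component, rooted at $j$ and carrying its observed labels. All other nodes share one extra color.
\item For each color, count the edges from the new node to the nodes of $S$ with that color. This gives a vector $x$. Likewise, let $v_k$ count the edges into $S$ from the nodes of $\mathcal L\setminus S$ with label $k$.
\item Output $\hat y=\arg\min_k\psi(\sqrt x,\sqrt{v_k})$, where $\psi$ is the angle between two vectors, taken to be $\pi/2$ if one of them is zero.
\end{enumerate}

\noindent\textbf{Remark 1}: ColorMin uses no parameter except $K$, and runs in linear time for fixed $K$. It is designed to attain the optimal order with a short proof. Its constants are poor, and we do not propose it for practical use.

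\section{Theoretical properties}

We fix $K\ge2$ and let all other parameters depend on $n$. We assume, for a constant $C_1$,
\begin{equation}\label{condA}
Ph=\one,\quad h_k\ge C_1^{-1},\quad C_1^{-1}\le P_{kl}\le C_1,\quad C_1^{-1}\le\sqrt n\,\theta_i\le C_1\ \ (i\le n),\quad 0<\theta^*\le1 .
\end{equation}
Thus existing nodes have bounded expected degrees, and $D\le C_1\sqrt n$. The matrix $P$ need not be assortative or invertible.

The neighborhood of a node is modeled by the following \emph{random tree}. Every node has a name in $[n]$ and a label. Names are independent with law $\omega=\theta/\|\theta\|_1$. A node named $v$ has $\mathrm{Poisson}(\theta_v\|\theta\|_1)$ children, so the mean number of children is $d$. The root label $y$ has law $h$, and labels follow the chain $M$ down the tree. A label $k$ is revealed with probability $\rho_k$.

Let $\lambda$ be the spectral radius of $M_0=M-\one h'$. Let $\chi_t$ be the expected $\chi^2$-divergence from $h$ of the posterior of $y$, given the named tree and the labels at depth $t$, with no other label revealed. For the lower bounds we assume, for a constant $\tau\in(0,1)$ and a fixed sequence $\bar\chi_t\to0$,
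\begin{equation}\label{condB}
d\lambda^2\le1-\tau,\qquad \chi_t\le\bar\chi_t\quad\text{for all }t .
\end{equation}
These are the Kesten--Stigum and non-reconstruction conditions. In the symmetric block model with fixed parameters, the first implies the second if $K=2$ \cite{EKPS}, or if $K=3$ and $d$ is large \cite{MSS}. For general $P$, both follow from
\begin{equation}\label{condC}
d\bigl(1-\min_{k,l}P_{kl}\bigr)\le1-\tau .
\end{equation}
Indeed, each child's label is a fresh draw from $h$ with probability $\min P_{kl}$. Hence $\lambda\le1-\min P_{kl}$ and $\chi_t\le C_1(1-\tau)^t$.

As in \cite{JK}, let $\Risk(\tilde y)=\sum_k\Prob(\tilde y\ne k\mid k^*=k)$. Let $\Risk^*$ be its infimum over all functions of $(A,X,\mathcal L,Y_{\mathcal L})$ and of the parameters $(h,P,\rho,\theta,\theta^*)$. Positive constants $c,C,c_0,\rho_0$ depend only on $K$ and on the constants and the sequence in the conditions assumed. The values of $c$ and $C$ may change from line to line, and $n$ is always sufficiently large.

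\paragraph{3.1 The misclassification error of ColorMin}
The upper bound needs no threshold condition.

\begin{theorem}\label{thm:alg}
If (\ref{condA}) holds, then $\Risk(\hat y)\le C\exp\bigl(-c\,\Delta^2\min\{D,\ n\min_k\rho_k\}\bigr)$.
\end{theorem}

Since $n\rho_k\asymp\|\theta\|_1\E\|\theta_{\mathcal L}^{(k)}\|_1$, this has the form of (\ref{JKbound}), with $\Delta^2$ in place of $\beta_n^2$ and without $\epsilon$.

\paragraph{3.2 Comparison with an information theoretical lower bound}
In the random tree, observe the whole named tree and the revealed labels. Put
\begin{equation}\label{Jdef}
\xi(a)=\frac{\Prob(y=a\mid\text{observation})}{h_a},\qquad U=M\xi,\qquad
J_{kl}=\max_{0\le\alpha\le1}\bigl\{1-\E[U(k)^{1-\alpha}U(l)^\alpha]\bigr\},
\end{equation}
and $J=\min_{k\ne l}J_{kl}$. This is a Chernoff--Hellinger divergence \cite{AS} between two laws on partially labeled trees, which may be infinite. Our main result says that the finite recursion (\ref{recursion}) computes it up to constants.

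\begin{theorem}\label{thm:metric}
Suppose (\ref{condA})--(\ref{condB}) hold. There is $\rho_0>0$ such that, if $\max_k\rho_k\le\rho_0$, then
\[
c\,\Delta_{kl}^2\le J_{kl}\le C\Delta_{kl}^2\qquad\text{for all }k\neq l.
\]
\end{theorem}

\begin{theorem}\label{thm:exact}
Under the conditions of Theorem \ref{thm:metric}, suppose $\theta^*\le n^{-\varepsilon}$ for a constant $\varepsilon>0$. There are $c_*,C>0$, depending also on $\varepsilon$, such that
\[
\bigl|-\log\Risk^*-DJ\bigr|\le C\bigl(1+\sqrt{DJ}+Dn^{-c_*}\bigr).
\]
\end{theorem}

The three theorems give the following at once.

\begin{corollary}
Under the conditions of Theorem \ref{thm:exact}, suppose $\Delta^2\ge n^{-c_*/2}$ and $D\Delta^2\to\infty$. Then
\[
-\log\Risk^*=(1+o(1))DJ\asymp D\Delta^2 .
\]
If also $D=O(n\min_k\rho_k)$, then $-\log\Risk(\hat y)\asymp-\log\Risk^*$.
\end{corollary}

The last condition corresponds to $\theta^*=O(\min_k\|\theta_{\mathcal L}^{(k)}\|_1)$ in Theorem 3 of \cite{JK}. Under (\ref{condC}), the lower bound on the risk extends to every $\Delta$ and to hubs of degree of order $\sqrt n$, without the sharp constant.

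\begin{theorem}\label{thm:full}
Suppose (\ref{condA}) and (\ref{condC}) hold. There are $c_0,\rho_0>0$ such that, if $\theta^*\le c_0$ and $\max_k\rho_k\le\rho_0$, then $\Risk^*\ge c\exp(-CD\Delta^2)$.
\end{theorem}

\section{An example for every power of the labeling rate}

Fix an integer $r\ge1$ and a number $d>0$. Let $K=r+3$, $h=\one/K$ and $\theta_i=\sqrt{d/n}$. Let $w\in\mathbb R^K$ have $w_1=0$, $w_k=k-2$ for $2\le k\le K-1$, and $w_K=r$. By the Vandermonde determinant, the vectors
\[
\one,\ e_1,\ w,\ w^2,\ \dots,\ w^r,\ e_{K-1}-e_K
\]
form a basis. Orthonormalize them in this order to get $\one/\sqrt K,u_0,u_1,\dots,u_r,u_{r+1}$. With $\eta=1/(4K\max\{1,d\})$, set
\[
\Xi=u_0u_1'+u_1u_0'+u_ru_{r+1}'+u_{r+1}u_r',\qquad
M=\tfrac1K\one\one'+\eta\bigl(I-\tfrac1K\one\one'+\tfrac12\Xi\bigr),\qquad P=KM .
\]

\begin{theorem}\label{thm:example}
The matrix $P$ is positive definite, with entries in $[1/2,3/2]$. There are constants depending only on $(r,d)$ such that, if $\theta^*\le c_0$ and $\rho_2=\dots=\rho_K=D/n\le\rho_1\le\rho_0$, then
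\[
c\exp(-CD\rho_1^r)\le\Risk^*\le\Risk(\hat y)\le C\exp(-cD\rho_1^r).
\]
In particular, for a fixed $\theta^*\le c_0$, we have $\Risk^*\to0$ if and only if $\E|\mathcal L|\gg n^{1-1/(2r)}$.
\end{theorem}

To see the mechanism, pick a neighbor of the new node and count its labeled neighbors in community $1$. In the random tree, this count has the same first $r-1$ moments whether $k^*=K-1$ or $k^*=K$. The theorem shows that no other feature of the network avoids this cancellation.

\medskip
\noindent\textbf{Remark 2}: Take $\theta^*$ to be a small constant and rescale $P$ to have unit diagonal. With high probability, the example meets every condition of Theorem 3 of \cite{JK} except the accuracy of the preliminary clustering, with $\beta_n$ constant. The ideal classifier has error at most $e^{-c\sqrt n}$. Yet with $O(n^{1-1/(2r)})$ labels, every classifier has risk bounded away from zero.

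\medskip
\noindent\textbf{Conclusion and discussions}: In the sparse regime studied here, the difficulty of separating two communities is set by the most likely labeled tree that tells them apart. Several questions remain. Our constants are not explicit in $K$. The term $Dn^{-c_*}$ is removed only under (\ref{condC}), and only at the level of order. We do not treat growing degrees of the existing nodes, or models between the reconstruction and Kesten--Stigum thresholds.

\begin{thebibliography}{99}\small
\bibitem{AS} E. Abbe and C. Sandon. Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. \emph{FOCS}, 2015.
\bibitem{Bo} J. B\"oker. Graph similarity and homomorphism densities. arXiv:2104.14213, 2021.
\bibitem{CLR} T. T. Cai, T. Liang and A. Rakhlin. Weighted message passing and minimum energy flow for heterogeneous stochastic block models with side information. arXiv:1709.03907, 2017.
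\bibitem{Hub} Consistent hub community detection in ultra-sparse preferential-attachment networks. arXiv:2612.30402, 2026.
\bibitem{DGR} H. Dell, M. Grohe and G. Rattan. Lov\'asz meets Weisfeiler and Leman. \emph{ICALP}, 2018.
\bibitem{Dv} Z. Dvo\v r\'ak. On recognizing graphs by numbers of homomorphisms. \emph{J. Graph Theory}, 2010.
\bibitem{EKPS} W. Evans, C. Kenyon, Y. Peres and L. Schulman. Broadcasting on trees and the Ising model. \emph{Ann. Appl. Probab.}, 2000.
\bibitem{GMZZ} C. Gao, Z. Ma, A. Y. Zhang and H. H. Zhou. Community detection in degree-corrected block models. \emph{Ann. Statist.}, 2018.
\bibitem{GR} J. Greb\'ik and I. Rocha. Fractional isomorphism of graphons. arXiv:1909.04122, 2019.
\bibitem{HHL} J. Hladk\'y, E. K. Hng and A. M. Limbach. Graphon branching processes and fractional isomorphism. Preprint, 2024.
\bibitem{JM} S. Janson and E. Mossel. Robust reconstruction on trees is determined by the second eigenvalue. \emph{Ann. Probab.}, 2004.
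\bibitem{JW} G. Jeh and J. Widom. SimRank: a measure of structural-context similarity. \emph{KDD}, 2002.
\bibitem{JK} Y. Jiang and T. Ke. Semi-supervised community detection via structural similarity metrics. \emph{ICLR}, 2023. arXiv:2306.01089.
\bibitem{KMS} V. Kanade, E. Mossel and T. Schramm. Global and local information in clustering labeled block models. \emph{IEEE Trans. Inform. Theory}, 2016.
\bibitem{KN} B. Karrer and M. Newman. Stochastic blockmodels and community structure in networks. \emph{Phys. Rev. E}, 2011.
\bibitem{MNS15} E. Mossel, J. Neeman and A. Sly. Reconstruction and estimation in the planted partition model. \emph{Probab. Theory Related Fields}, 2015.
\bibitem{MNS16} E. Mossel, J. Neeman and A. Sly. Belief propagation, robust reconstruction and optimal recovery of block models. \emph{Ann. Appl. Probab.}, 2016.
\bibitem{MSS} E. Mossel, A. Sly and Y. Sohn. Exact phase transitions for stochastic block models and reconstruction on trees. arXiv:2212.03362, 2022.
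\bibitem{MX} E. Mossel and J. Xu. Local algorithms for block models with side information. \emph{ITCS}, 2016.
\bibitem{YP} Q. Yu and Y. Polyanskiy. Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. arXiv:2211.15242, 2022.
\end{thebibliography}

\appendix

\section{Preliminaries}

Condition (\ref{condA}) is assumed in all probabilistic statements. Write $\langle f\rangle=h'f$ and $\|f\|_h^2=\langle f^2\rangle$. The \emph{status} of a node records whether its label is revealed. We use the Schur product theorem in this form: if $0\preceq B_1\preceq B_1^+$ and $0\preceq B_2\preceq B_2^+$, then $B_1\circ B_2\preceq B_1^+\circ B_2^+$.

Let $\mathcal F_0$ be the list $\one,\sqrt{\rho_1}e_1,\dots,\sqrt{\rho_K}e_K$. Let $\mathcal F_{t+1}$ list the products $fg$ over ordered pairs from $\mathcal F_t$, and the vectors $Mf$ for $f\in\mathcal F_t$. Then
\[
G_t=\sum_{f\in\mathcal F_t}ff' .
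\]
Since $\one\in\mathcal F_t$, every member of $\mathcal F_t$ appears in $\mathcal F_{t+1}$.

The vector $f_T$ is the product of $Mf_{T'}$ over the subtrees $T'$ at the children of the root, times $e_k$ if the root is marked $k$. So applying $M$ adds a new root, and multiplying identifies two roots. Two equal marks at the root merge, and two different marks give zero. Induction yields two facts.
\begin{itemize}
\item[(F1)] Each $\sqrt{\rho^T}f_T$ belongs to $\mathcal F_t$ for some $t$ that depends only on $T$.
\item[(F2)] Each member of $\mathcal F_t$ equals $a\sqrt{\rho^T}f_T$ for some $a\in[0,1]$ and some $T$ with at most $2^t$ nodes.
\end{itemize}

Color the root of the random tree by the rule of Section 2.2.

\begin{lemma}\label{lem:test}
For $k\ne l$ there is a function $g$ of the root's color, with values in $[0,1]$, such that the numbers $b_a=\E[P_{ay}\,g]$ satisfy $|\sqrt{b_k}-\sqrt{b_l}|\ge c\Delta_{kl}$.
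\end{lemma}

\begin{proof}
By (F2), some $T$ with at most $m$ nodes has $\sqrt{\rho^T}\,|(Mf_T)(k)-(Mf_T)(l)|\ge c\Delta_{kl}$. Let $m!\,g$ be the number of root-preserving isomorphisms from $T$ onto the whole random tree that send every marked node to a node with that revealed label. Weighting by $P_{ay}$ changes the law of the root label to $M(a,\cdot)$, and does not affect the shape of the tree. Hence $b_a=\kappa\rho^T(Mf_T)(a)$, where $m!\,\kappa$ is the expected number of isomorphisms when marks are ignored. All offspring means lie in $[C_1^{-2},C_1^2]$, so $\kappa\ge c$. Finally, $|\sqrt p-\sqrt q|\ge|p-q|/2$ for $p,q\in[0,1]$.
\end{proof}

For $R\ge1$, the \emph{ball} $B_j$ consists of $j$, the edges of $A$ that meet a node at distance less than $R$ from $j$, and their endpoints. We attach all true labels, and the statuses at distance less than $R$. The ball of the root in the random tree is defined in the same way.

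\begin{lemma}\label{lem:couple}
In the network and in the random tree, the number of nodes of a ball has $L^{32}$ norm at most $C^R$. The total variation distance between $B_j$ and the ball of the random tree with root named $j$ is at most $C^R/n$.
\end{lemma}

\begin{proof}
Both sizes are dominated by that of a branching process with $\mathrm{Binomial}(n,C/n)$ or $\mathrm{Poisson}(C)$ offspring. By the conditional Minkowski inequality, each generation multiplies the $L^{32}$ norm by at most a constant.

Let $F$ be a possible ball of the random tree with distinct names. Let $|F|$ be its number of nodes and $I$ its set of nodes at depth less than $R$. Let $q(F)$ be the product of $h_{y_v}$ over its nodes, of $\Omega_{uv}$ over its edges, and of the status probabilities over $I$. In the random tree, a node $u$ has $\mathrm{Poisson}(\theta_u\theta_vP_{y_ub}h_b)$ children with name $v$ and label $b$, independently over $(v,b)$. So $F$ has probability
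\begin{equation}\label{treeprob}
q(F)\exp\Bigl(-\|\theta\|_1\sum_{u\in I}\theta_u\Bigr).
\end{equation}
In the network, given the labels outside $F$, it has probability $q(F)\Upsilon$. Here $\Upsilon$ is the product of $1-\Omega_{uv}$ over the pairs that meet $I$ and are not edges of $F$. Since $\log(1-p)\ge-p-p^2$ for $0\le p\le1/2$,
\begin{equation}\label{nonedge}
\log\Upsilon\ge-\sum_{u\in I}\theta_u\sum_{v\in[n]\setminus F}\theta_vP_{y_uy_v}-C|F|^2/n .
\end{equation}
Average over the outside labels, using Jensen's inequality and $Ph=\one$. This shows that $\Prob(B_j=F)$ is at least $1-C|F|^2/n$ times (\ref{treeprob}). In breadth-first order, the $i$th name of the random tree repeats an earlier name with conditional probability at most $Ci/n$. So a repetition has probability at most $C\E|F|^2/n$. The total variation distance is therefore at most $C\E|F|^2/n$.
\end{proof}

A \emph{configuration} consists of $A$ and the labels and statuses of all existing nodes. The distance between two configurations is the number of pairs whose edge differs, plus the number of nodes whose label or status differs.

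\begin{lemma}\label{lem:conc}
If $\varphi$ is $1$-Lipschitz for this distance, then $\Prob(|\varphi-\E\varphi|\ge t)\le4e^{-ct^2/n}$ for $0\le t\le n$.
\end{lemma}

\begin{proof}
Condition on labels and statuses, and expose the edges one at a time. The martingale increments are at most $1$, and their conditional variances sum to at most $\sum_{i<j}\Omega_{ij}\le Cn$. By Freedman's inequality, a deviation of $t/2$ from the conditional mean has probability at most $2e^{-ct^2/n}$. Changing the label and status of node $i$ changes that mean by at most $1+\sum_jC_1\theta_i\theta_j\le C$. McDiarmid's inequality bounds a deviation of $t/2$ of the conditional mean in the same way.
\end{proof}

\section{Proof of Lemmas \ref{lem:stable}, \ref{lem:monomial}}

\begin{proof}[Proof of Lemma \ref{lem:stable}]
The sequence $G_t$ is increasing. By the Schur product theorem and induction, it suffices to prove $G_{K+1}\preceq CG_K$.

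Regard the entries of $M$ and $\sqrt\rho$ as indeterminates. The lists $\mathcal F_t$ generate an increasing chain of submodules of a free module of rank $K$ over a real polynomial ring. By Hilbert's basis theorem the chain stabilizes. So, for some $t_1\ge K+1$ depending only on $K$, every member of $\mathcal F_{t_1+1}$ is a combination of members of $\mathcal F_{t_1}$ with polynomial coefficients. These coefficients are bounded on the compact parameter set.

Suppose that $G_{K+1}\preceq iG_K$ fails at the $i$th point of a sequence of parameters. At each point, choose from $\mathcal F_{t_1}$ a basis $b_1,\dots,b_q$ of its span with the largest $q$-dimensional volume. After passing to a subsequence, $q\le K$ and the chosen positions in the list are fixed. By Cramer's rule, every member of $\mathcal F_{t_1}$ has coordinates in $[-1,1]$ in this basis. Hence every member of $\mathcal F_{t_1+1}$ lies in the span and has bounded coordinates. This includes all products $b_ab_{a'}$ and all $Mb_a$.

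Pass to a further subsequence along which all these coordinates converge. Write $\bar f\in\mathbb R^q$ for the limiting coordinates of $f$. The limits for $b_ab_{a'}$ and $Mb_a$ define a bilinear map $*$ and a linear map $\bar M$ on $\mathbb R^q$, with
\[
\overline{fg}=\bar f*\bar g,\qquad \overline{Mf}=\bar M\bar f\qquad(f,g\in\mathcal F_{t_1}).
\]
For $t\le t_1$ let $E_t=\mathrm{span}\{\bar f:f\in\mathcal F_t\}$. These spaces increase, and $E_{t+1}=\mathrm{span}(E_t*E_t)+\bar ME_t$. So once two consecutive spaces agree, all later ones agree. Since $E_{t_1}=\mathbb R^q$ and $q\le K$, we get $E_K=\mathbb R^q$.

Thus some $q$ members of $\mathcal F_K$ have a coordinate matrix with an invertible limit. Far enough along the subsequence, every $f\in\mathcal F_{K+1}$ is a combination of them with bounded coefficients. By the Cauchy--Schwarz inequality, $ff'\preceq CG_K$. Summing over $f$ gives a contradiction.
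\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:monomial}]
The upper bound follows from (F2). By Dickson's lemma, there are finitely many separating trees such that the monomial $\rho^T$ of any separating tree is divisible by one of theirs. For each of them, (F1) and Lemma \ref{lem:stable} give $\rho^T[(Mf_T)(k)-(Mf_T)(l)]^2\le C(T)\Delta_{kl}^2$. The bracket is a nonzero number that does not depend on $\rho$.
\end{proof}

\section{Proof of Theorem \ref{thm:alg}}

Let $N=\Delta^2\min\{D,n\min_k\rho_k\}$. We may assume $N\ge1$. Note that $N/(C_1\sqrt n)\le\Delta^2\le C$, and that the number of colors depends only on $K$. Let $\nu_k$ be the vector that gives each color the weight $\sum\theta_jP_{ky_j}$, summed over the nodes $j\in S$ of that color. Then $\|\nu_k\|_1\ge c\sqrt n$. Put $\bar\nu_k=\nu_k/\|\nu_k\|_1$.

\paragraph{The signal.}
The subnetwork on $S$ satisfies (\ref{condA}) with a different constant and has the same $\Delta_{kl}$. For $k\ne l$, take $g$ and $b_a$ from Lemma \ref{lem:test} for its random tree. We have
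\[
\bar\nu_a(g)=\frac{\sum_{j\in S}\theta_jP_{ay_j}\,g(\text{color of }j)}{\sum_{j\in S}\theta_jP_{ay_j}} .
\]
By Lemma \ref{lem:couple} with $R=m$, the numerator has mean $\|\theta_S\|_1(b_a+O(1/n))$. The denominator has mean $\|\theta_S\|_1$. One change in the configuration alters at most $2m$ colors, so both sums are $C/\sqrt n$-Lipschitz. By Lemma \ref{lem:conc}, for a small constant $c'$ we have $|\bar\nu_a(g)-b_a|\le c'\Delta^2$ for $a=k,l$, except with probability $Ce^{-cn\Delta^4}$. This is at most $Ce^{-cN}$, since $n\Delta^4\ge cN^2$.

On this event, Minkowski's inequality and $|\sqrt p-\sqrt q|\le\sqrt{|p-q|}$ give
\[
\psi(\sqrt{\nu_k},\sqrt{\nu_l})\ge\|\sqrt{\bar\nu_k}-\sqrt{\bar\nu_l}\|\ge\bigl|\sqrt{\bar\nu_k(g)}-\sqrt{\bar\nu_l(g)}\bigr|\ge5\phi,
\]
where $\phi$ is a small constant times $\Delta$. We take a union bound over the pairs $k\ne l$.

\paragraph{The noise.}
Let $\ell_k$ be the sum of $\theta_i$ over the nodes of $\mathcal L\setminus S$ with label $k$. By Chernoff's bound, $\ell_k\ge c\rho_k\sqrt n$ except with probability $e^{-cn\rho_k}$, and $n\rho_k\geq cN$. Condition on all labels, all statuses and $A_{SS}$. The entries of $x$ and $v_k$ are then sums of independent Bernoulli variables, with $\E x=\theta^*\nu_{k^*}$ and $\E v_k=\ell_k\nu_k$.

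Any such sum $Z$ with mean $\mu$ satisfies $\Prob(|\sqrt Z-\sqrt\mu|\ge t)\le2e^{-t^2}$. This follows from Chernoff's bound and $a\log(a/\mu)-a+\mu\ge(\sqrt a-\sqrt\mu)^2$. Also, $\|u-v\|\le\|v\|\sin\phi$ implies $\psi(u,v)\le\phi$. Since $\|\E x\|_1\ge cD$ and $\|\E v_k\|_1\ge cn\rho_k$, we obtain
\[
\psi(\sqrt x,\sqrt{\nu_{k^*}})\le\phi,\qquad \psi(\sqrt{v_k},\sqrt{\nu_k})\le\phi\quad\text{for all }k,
\]
except with probability $Ce^{-cN}$. By the triangle inequality for angles, $\psi(\sqrt x,\sqrt{v_k})$ is then at most $2\phi$ for $k=k^*$ and at least $3\phi$ otherwise. \qed

\section{Proof of Theorem \ref{thm:metric}}

Define $\xi_t^-$ as in (\ref{Jdef}), observing only the named tree down to depth $t$ and the revealed labels at depth less than $t$. Define $\xi_t^+$ by also observing all labels at depth $t$. Put $U_t^\pm=M\xi_t^\pm$, and define $J_{kl,t}^\pm$ from $U_t^\pm$ as in (\ref{Jdef}).

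The entries of $U$ lie in $[C_1^{-1},C_1]$ and have mean $1$. For $a,b$ in this interval, $(1-\alpha)a+\alpha b-a^{1-\alpha}b^\alpha$ is at most $C(a-b)^2$, and it is at least $c(a-b)^2$ when $\alpha=1/2$. Therefore
\begin{equation}\label{Jquad}
J_{kl}\asymp\E[U(k)-U(l)]^2,
\end{equation}
and the same holds for $U_t^\pm$. The main estimate is the following.

\begin{lemma}\label{lem:main}
Under (\ref{condA})--(\ref{condB}), there is $\rho_0>0$ such that, if $\max_k\rho_k\le\rho_0$, then for all $t$:
\begin{itemize}
\item[(a)] $J^+_{kl,t}\le C(\Delta_{kl}^2+e^{-ct})$;
\item[(b)] $|J^\pm_{kl,t}-J_{kl}|\le Ce^{-ct}$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:metric}]
Letting $t\to\infty$ in Lemma \ref{lem:main} gives the upper bound. For the lower bound, take $g$ from Lemma \ref{lem:test}. Since $U(a)=\E[P_{ay}\mid\text{observation}]$, we have $b_a=\E[U(a)g]$. Taking $\alpha=1/2$ and using Minkowski's inequality,
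\[
2J_{kl}\ge\E\Bigl[g\bigl(\sqrt{U(k)}-\sqrt{U(l)}\bigr)^2\Bigr]\ge(\sqrt{b_k}-\sqrt{b_l})^2\ge c\Delta_{kl}^2 .\qedhere
\]
\end{proof}

It remains to prove Lemma \ref{lem:main}. Until $\rho_0\le1/2$ is chosen, no constant depends on it or on the scale $s$ introduced next.

\subsection{A norm adapted to the metric}

Let $\hat G$ be the matrix $G$ computed from $\rho/\rho_0\in[0,1]^K$. By induction on (\ref{recursion}), $\hat G\preceq\rho_0^{-2^K}G$. For $0<s\le1$ put $\Gamma_s=\hat G+sI$.

\begin{lemma}\label{lem:norm}
There are Hilbert norms $\|\cdot\|_{(s)}$ on $\mathbb R^K$ such that
\begin{itemize}
\item[(i)] $ff'\preceq\|f\|_{(s)}^2\Gamma_s$, \ $\|f\|_\infty\le C\|f\|_{(s)}$, \ and $\|f\|_{(1)}\le C\|f\|_h$;
\item[(ii)] $\|fg\|_{(s)}\le C\|f\|_{(s)}\|g\|_{(s)}$, \ $\|\one\|_{(s)}\le C$, \ and $\rho_k\|e_k\|_{(s)}^2\le C\rho_0$;
\item[(iii)] $d\,\|M_0f\|_{(s)}^2\le(1-\tau/2)\|f\|_{(s)}^2$;
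\item[(iv)] $\|f\|_{(as)}^2\le a^{-1}\|f\|_{(s)}^2$ for $0<a\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $|f|_s^2=f'\Gamma_s^{-1}f$, which is the least $a$ with $ff'\preceq a\Gamma_s$. Lemma \ref{lem:stable} gives $\hat G\circ\hat G+M\hat GM'\preceq C\hat G$. The entries of $\hat G$ are bounded, so
\[
\Gamma_s\circ\Gamma_s\preceq C\Gamma_s,\qquad M\Gamma_sM'\preceq C\Gamma_s,\qquad \one\one'+\diag(\rho/\rho_0)+sI\preceq\Gamma_s\preceq CI .
\]
With the Schur product theorem and $\Gamma_{as}\succeq a\Gamma_s$, this proves (i), (ii) and (iv) for $|\cdot|_s$. It also gives $|M_0f|_s\le|Mf|_s+|\langle f\rangle|\le C|f|_s$.

Define $\gamma>0$ by $d\gamma^2=1-\tau/2$. For the norm $|\cdot|_s$, the operator $M_0/\gamma$ has norm at most $C$. By (\ref{condB}), its spectral radius is at most $1-c$. Its Schur triangular form shows that its $t$th power has norm at most $\sum_{i<K}\binom ti C^i(1-c)^{t-i}$. Hence
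\[
\|f\|_{(s)}^2=\sum_{t\ge0}\gamma^{-2t}|M_0^tf|_s^2
\]
satisfies $|f|_s\le\|f\|_{(s)}\le C|f|_s$, which gives (i) and (ii). Shifting the sum gives (iii), and (iv) holds term by term.
\end{proof}

\subsection{Refining one observation}

For an observation of the root label $y$, call $(\Prob(y=a\mid\text{observation})/h_a)_a$ its \emph{likelihood vector}. This vector has $\langle\cdot\rangle=1$ and entries in $[0,C_1]$. Under successive refinements of the observation it is a martingale, so its increments are orthogonal in every Hilbert norm.

\begin{lemma}\label{lem:step}
Let $O$ and $O_2$ be independent given $y$, and let $O_1$ be a function of $O_2$. Let $O,O_1,O_2$ have likelihood vectors $\one+\zeta,V_1,V_2$, where the entries of $V_1,V_2$ are at least $C_1^{-1}$. Let $\xi_i$ be the likelihood vector of $(O,O_i)$, and put $\delta=V_2-V_1$. Then, for any norm,
\[
\E\|\xi_2-\xi_1\|^2\le\E_\otimes\Bigl[\bigl\|\delta+\zeta\delta-\langle\zeta\delta\rangle\xi_1\bigr\|^2\,(1+C_1\|\zeta\|_\infty)\Bigr],
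\]
where under $\E_\otimes$ the observations $O$ and $O_2$ are independent and keep their marginal laws.
\end{lemma}

\begin{proof}
Let $Z_i=\langle(\one+\zeta)V_i\rangle\ge C_1^{-1}$. Then $\xi_i=(\one+\zeta)V_i/Z_i$, and $Z_2$ is the density of the joint law of $(O,O_2)$ with respect to the product law. Since $\langle\delta\rangle=0$, we have $Z_2-Z_1=\langle\zeta\delta\rangle$. Thus
\[
Z_2(\xi_2-\xi_1)=\delta+\zeta\delta-\langle\zeta\delta\rangle\xi_1 .
\]
Finally, $|Z_2-1|=|\langle\zeta V_2\rangle|\le\|\zeta\|_\infty$, so $1/Z_2\le1+C_1\|\zeta\|_\infty$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:main}}

\paragraph{A recursion at one scale.}
Let $\Phi(t,s)=\E\|\xi_t^+-\one\|_{(s)}^2$. We build $\xi_{t+1}^+$ from the root's own observation by adding its subtrees one at a time. Given $y$, these are independent. Each subtree has a likelihood vector distributed as $U_t^+$. Since $U_t^+-\one=M_0(\xi_t^+-\one)$, property (iii) gives
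\[
u:=\E\|U_t^+-\one\|_{(s)}^2\le d^{-1}(1-\tau/2)\,\Phi(t,s).
\]
Let $\phi_i$ be the expected squared norm of the centered likelihood vector after $i$ subtrees. The root's own vector is $e_k/h_k$ with probability $h_k\rho_k$, and otherwise $(\one-\rho)/(1-\langle\rho\rangle)$. By (ii), $\|\rho\|_{(s)}\le\sum_k\rho_k\|e_k\|_{(s)}\le C\rho_0$, and hence $\phi_0\le C\rho_0$.

Apply Lemma \ref{lem:step} with $O_1$ trivial, so that $\xi_1=\one+\zeta$. We have $\|\zeta\|_\infty\le C\min\{1,\|\zeta\|_{(s)}\}$. So (i) and (ii) give
\[
\|\delta+\zeta\delta-\langle\zeta\delta\rangle(\one+\zeta)\|_{(s)}\le\|\delta\|_{(s)}(1+C\|\zeta\|_{(s)}).
\]
For a suitable constant $C_2$, the integrand in Lemma \ref{lem:step} is therefore at most
\[
\|\delta\|_{(s)}^2\bigl(1+C\|\zeta\|_{(s)}+C\|\zeta\|_{(s)}^2\bigr)\le\|\delta\|_{(s)}^2\bigl(1+\tau/8+C_2\|\zeta\|_{(s)}^2\bigr).
\]
By orthogonality, $\phi_{i+1}\le\phi_i+u(1+\tau/8+C_2\phi_i)$. With $a=(1+\tau/8)/C_2$, this gives $\phi_i+a\le(\phi_0+a)(1+C_2u)^i$.

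Given its name, the root has a Poisson number of children with mean $\mu\le C_1^2$, and $\E\mu=d$. Thus $\Phi(t+1,s)\le(\phi_0+a)\E e^{C_2\mu u}-a$. If $\Phi(t,s)\le1$, expanding the exponential yields
\begin{equation}\label{Phirec}
\Phi(t+1,s)\le C_3\rho_0+(1-3\tau/8)\,\Phi(t,s)+C_3\Phi(t,s)^2 .
\end{equation}

\paragraph{Decreasing the scale.}
Fix a small constant $\sigma\le\min\{1,\tau/(16C_3)\}$. The revealed labels can be generated by inspecting each node with probability $\rho_0$, independently of the labels, and reporting an inspected label $k$ with probability $\rho_k/\rho_0$. Observing all inspected labels can only increase $\E\|\xi_t^+-\one\|_h^2$. If no node at depth less than $t$ is inspected, the posterior is the one that defines $\chi_t$. Hence, by (i),
\[
\Phi(t,1)\le C\bar\chi_t+C\rho_0\sum_{i<t}d^i .
\]
Choose $t_0$, and then $\rho_0$, so that $\Phi(t_0,1)\le\sigma$ and $C_3\rho_0\le\tau\sigma/16$.

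If $\Phi(t,s)\le\sigma$, then (\ref{Phirec}) gives $\Phi(t+1,s)\le(1-\tau/4)\sigma$. By (iv), it follows that $\Phi(t+1,(1-\tau/4)s)\le\sigma$. Therefore
\begin{equation}\label{invariant}
\Phi(t,s_t)\le\sigma,\qquad s_t=(1-\tau/4)^{t-t_0},\qquad t\ge t_0 .
\end{equation}
By (i),
\[
\E[U_t^+(k)-U_t^+(l)]^2\le\sigma\,(e_k-e_l)'M\Gamma_{s_t}M'(e_k-e_l)\le\rho_0^{-2^K}\Delta_{kl}^2+2s_t .
\]
With (\ref{Jquad}), this proves (a). The case $t<t_0$ is trivial.

\paragraph{The effect of the boundary.}
Let $\mathcal E_t=\E\|\xi_t^+-\xi_t^-\|_h^2$. Condition on the number $N$ of children of the root. Pass from $\xi^-_{t+1}$ to $\xi^+_{t+1}$ by revealing the boundary labels in one subtree at a time. At each step, apply Lemma \ref{lem:step} with $O$ equal to everything currently observed outside that subtree. In the norm $\|\cdot\|_h$, the integrand is at most $\|\delta\|_h^2(1+C\|\zeta\|_h)$.

Since $M_0$ is self-adjoint for this norm, $\E\|\delta\|_h^2\le\lambda^2\mathcal E_t$. By Jensen's inequality, $\E[\|\zeta\|_h\mid N]\le\E[\|\xi^+_{t+1}-\one\|_h\mid N]$. Sum the orthogonal increments and average over $N$. For $t\ge t_0$, the Cauchy--Schwarz inequality and (\ref{invariant}) give
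\[
\mathcal E_{t+1}\le\lambda^2\mathcal E_t\Bigl(d+C\,\E\bigl[N\|\xi_{t+1}^+-\one\|_h\bigr]\Bigr)\le(1-\tau+C\sqrt\sigma)\,\mathcal E_t .
\]
This $C$ depends on neither $\sigma$ nor $\rho_0$, so we may choose $\sigma$ at the outset with $C\sqrt\sigma\le\tau/2$. Then $\mathcal E_t\le Ce^{-ct}$.

By the Markov property, $\xi$ is the conditional expectation of $\xi_t^+$ given the observation in (\ref{Jdef}), and $\xi_t^-$ is a function of that observation. So $\E\|\xi-\xi_t^-\|_h^2\le\mathcal E_t$. The function $a^{1-\alpha}b^\alpha$ is Lipschitz on $[C_1^{-1},C_1]^2$, uniformly in $\alpha$. This proves (b). \qed

\section{Proof of Theorem \ref{thm:exact}}

\subsection{Proof of the lower bound}

A total variation coupling is too crude for an exponentially small risk. We compare likelihoods pointwise instead.

\begin{lemma}\label{lem:lower}
Under (\ref{condA}), there is $c_2>0$ such that, if $R\ge1$ and $D\sum_{t=0}^Rd^t\le c_2\sqrt n$, then for all $k\ne l$,
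\[
\Risk^*\ge c\exp\Bigl(-DJ^+_{kl,R}-C\sqrt{DJ^+_{kl,R}}\Bigr).
\]
\end{lemma}

\begin{proof}
Give the classifier the labels of all nodes whose distance in $A$ from the set of neighbors of the new node is at least $R$. Let $\Prob_k$ be the law of the enlarged data when $k^*=k$. Then $\Risk^*\ge\sum\min\{\Prob_k,\Prob_l\}$, where the sum is over all values of the data.

Let $\mathbb T$ be the law of the observation that defines $\xi_R^+$. Write $V=U_R^+$ and $J^+=J^+_{kl,R}$. Let $\mathbb Q_k$ be the Poisson process of such observations with intensity $D\,V(k)\,d\mathbb T$. This is the forest observed below a node with label $k$ and degree parameter $\theta^*$. Call a forest \emph{simple} if it has at most $\sqrt n$ nodes and its names are distinct.

\emph{Step 1: reduction to forests.} Let $F$ be a simple forest, and let $I$ be its set of nodes at depth less than $R$. An \emph{exterior} $z$ specifies the labels outside $F$, the statuses outside $I$, and the edges of $A$ that do not meet $I$. The pair $(F,z)$ determines a value of the enlarged data: the new node is adjacent exactly to the roots, and the edges of $A$ that meet $I$ are exactly those of $F$. Different pairs determine different values.

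Let $\pi_F(z)$ be the probability of $z$ given the labels at depth $R$. It depends neither on $k$ nor on the hidden labels in $I$. Call $z$ \emph{balanced} if
\[
\sum_{v\in[n]\setminus F}\theta_vP_{ay_v}\le\|\theta\|_1+C_4\qquad\text{for all }a\in[K].
\]
Each sum has mean at most $\|\theta\|_1$ and variance at most $C_1^2d$. So balanced exteriors have $\pi_F$-probability at least $1/2$ when the constant $C_4$ is large.

Fix the hidden labels in $I$. Formulas (\ref{treeprob}) and (\ref{nonedge}) apply with the new node added to $I$ and its edges included in $q(F)$. Since $|F|\le\sqrt n$ and $\theta^*\le1$, the last term of (\ref{nonedge}) is replaced by a constant, and $\theta^*+\sum_{u\in I}\theta_u\le C$. For balanced $z$, the product $\Upsilon$ is thus at least $c$ times the exponential in (\ref{treeprob}). Summing over the hidden labels gives $\Prob_k(F,z)\ge c\,\mathbb Q_k(F)\pi_F(z)$, and likewise for $l$. Hence
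\begin{equation}\label{forest}
\Risk^*\ge c\sum_{F\text{ simple}}\min\{\mathbb Q_k(F),\mathbb Q_l(F)\}.
\end{equation}

\emph{Step 2: tilting.} The function maximized in $J^+$ is concave and vanishes at $0$ and $1$, so it has a maximizer $\alpha\in(0,1)$. Let $\mathbb Q$ be the Poisson process with intensity $D\,V(k)^{1-\alpha}V(l)^\alpha\,d\mathbb T$. Let $\Lambda$ be the sum of $\log(V(l)/V(k))$ over the trees of the forest. Then
\[
\mathbb Q_k=e^{-DJ^+-\alpha\Lambda}\,\mathbb Q,\qquad \mathbb Q_l=e^{-DJ^++(1-\alpha)\Lambda}\,\mathbb Q .
\]
Under $\mathbb Q$, the variable $\Lambda$ has mean zero by the first-order condition for $\alpha$. Its variance is at most $CDJ^+$ by (\ref{Jquad}). So $|\Lambda|\le C\sqrt{DJ^+}$ with $\mathbb Q$-probability at least $3/4$.

The process $\mathbb Q$ is a thinning of the Poisson process with intensity $C_1D\,d\mathbb T$. By Markov's inequality, the latter has at most $8C_1c_2\sqrt n$ nodes with probability at least $7/8$. That many independent names contain a repetition with probability at most $Cc_2^2$. For small $c_2$, the forest is therefore simple with $\mathbb Q$-probability at least $3/4$. Restricting (\ref{forest}) to the intersection of the two events proves the lemma.
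\end{proof}

Take $R=\lfloor c_3\log n\rfloor$, with $c_3$ so small that the bounds $C^R$ of Lemma \ref{lem:couple} are at most $n^{1/16}$, and $\sum_{t\le R}d^t\le n^{\varepsilon/2}$. Since $D\le C_1n^{1/2-\varepsilon}$, Lemma \ref{lem:lower} applies. For the pair that attains $J$, Lemma \ref{lem:main}(b) gives $J^+_{kl,R}\le J+Cn^{-c}$. Thus
\[
-\log\Risk^*\le DJ+C\bigl(1+\sqrt{DJ}+Dn^{-c}\bigr).
\]

\subsection{Proof of the upper bound}

Keep the same $R$. If $B_j$ is a tree, let $V_j$ be the value of $U_R^-$ on its observed part. Otherwise let $V_j=\one$. Consider the classifier that maximizes $\sum_jX_j\log V_j(k)$ over $k$.

Fix $k\ne l$ and an $\alpha$ that attains $J^-_{kl,R}$. Given the configuration and $k^*=k$, Markov's inequality shows that $l$ scores at least as much as $k$ with probability at most
\[
\prod_j\E\Bigl(\frac{V_j(l)}{V_j(k)}\Bigr)^{\alpha X_j}\le e^{DW},\qquad
W=\sum_j\omega_jP_{ky_j}\Bigl[\Bigl(\frac{V_j(l)}{V_j(k)}\Bigr)^\alpha-1\Bigr].
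\]
The $j$th summand of $W$ is a function of $B_j$, with absolute value at most $C/n$. In the random tree, the conditional mean of $P_{ky}$ given the observation behind $\xi_R^-$ is $U_R^-(k)$. So Lemmas \ref{lem:couple} and \ref{lem:main}(b) give $\E W\le-J_{kl}+Cn^{-c}$.

Let $\mathcal N$ be the set of configurations in which $W\le\E W+n^{-1/16}$ and every ball has at most $n^{1/8}$ nodes. Since $|W|\le C$, the first condition has probability at least $cn^{-1/16}$. By the $L^{32}$ bound, the second fails with probability at most $n\cdot n^{-2}$. So $\Prob(\mathcal N)\ge1/n$.

Let $\varphi$ be the distance to $\mathcal N$. Since $\Prob(\varphi=0)\ge1/n$, Lemma \ref{lem:conc} gives $\E\varphi\le C\sqrt{n\log n}$. A second application gives $\Prob(\varphi>n^{13/16})\le4\exp(-cn^{5/8})$.

Suppose $\varphi\le n^{13/16}$, and take a nearest configuration in $\mathcal N$. The differences involve at most $2n^{13/16}$ nodes. The ball $B_j$ can differ only if, in the nearest configuration, $j$ is within distance $R$ of one of these nodes. There are at most $2n^{15/16}$ such $j$. Hence $W\le\E W+Cn^{-1/16}$. Summing over $k\ne l$,
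\[
\Risk^*\le K^2\bigl[\exp(-DJ+CDn^{-c})+4\exp(-cn^{5/8})\bigr].
\]
Since $DJ\le C_1\sqrt n$, the second term is smaller than the first. \qed

\section{Proof of Theorem \ref{thm:full}}

We simulate the data from a model whose random tree is subcritical. Let
\[
a=\min\Bigl\{\frac1{2C_1},\frac{\tau}{4C_1^2}\Bigr\},\qquad p=\min_{k,l}P_{kl}-a,\qquad \kappa=1-p,\qquad q=\kappa+a .
\]
Since $Ph=\one$, we have $\min P_{kl}\le1$, and so $a\le\kappa<q\le1$. Consider the model with the same $h$ and $\rho$, with $\tilde P=(P-p\one\one')/\kappa$, and with $\tilde\theta_i=\sqrt q\,\theta_i$ for $i\le n+1$. It satisfies (\ref{condA}) with another constant. By (\ref{condC}) and $d\le C_1^2$, it has $\tilde d=qd\le1-\tau/2$. It therefore also satisfies (\ref{condB}), with $\tau/2$ in place of $\tau$.

Given its edge indicators $\tilde A_{ij}$, $i<j\le n+1$, draw independent edges with probabilities $p\theta_i\theta_j+(\kappa/q)\tilde A_{ij}$. These are at most $1$ for large $n$. Given the labels, the resulting edges are independent with means $\Omega_{ij}$. So $\Risk^*$ is at least the optimal risk in the new model.

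We have $\tilde D\sum_{t\ge0}\tilde d^{\,t}\le C\theta^*\sqrt n$. For small $c_0$, Lemma \ref{lem:lower} thus applies to the new model for every $R$. Letting $R\to\infty$ and using Lemma \ref{lem:main}(a) gives $\Risk^*\ge c\exp(-CD\tilde\Delta^2)$.

It remains to compare the metrics. Since $\tilde Mf=(Mf-p\langle f\rangle\one)/\kappa$, Lemma \ref{lem:stable} gives
\[
\tilde MG\tilde M'\preceq2\kappa^{-2}\bigl[MGM'+(h'Gh)\one\one'\bigr]\preceq CG .
\]
Also $G\circ G\preceq CG$ and $\tilde G_0=G_0\preceq G$. By induction, $\tilde G_K\preceq CG$. Finally, $(e_k-e_l)'\tilde M=(e_k-e_l)'M/\kappa$, so $\tilde\Delta\le C\Delta$. \qed

\section{Proof of Theorem \ref{thm:example}}

We have $\Xi\one=0$ and $\|\Xi\|\le\sqrt2$. So $M\one=\one$, and the eigenvalues of $M$ on $\one^\perp$ lie in $[\eta/4,2\eta]$. Hence $P$ is positive definite, and $|P_{kl}-1|\le2K\eta=1/(2\max\{1,d\})$. Conditions (\ref{condA}) and (\ref{condC}) hold, with $\tau=1/2$.

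Let $\mathcal V_a$ be the span of the vectors $f_T$ over the trees with at most $a$ marks, all equal to $1$. Then $M\mathcal V_a\subset\mathcal V_a$ and $\mathcal V_a\mathcal V_b\subset\mathcal V_{a+b}$.

\paragraph{Fewer than $r$ marks do not separate $K-1$ and $K$.}
Let $\mathcal W_0=\mathrm{span}\{\one\}$, and for $1\le a\le r-1$ let
\[
\mathcal W_a=\mathrm{span}\{\one,e_1,w,\dots,w^a\}=\mathrm{span}\{\one,u_0,\dots,u_a\}.
\]
Since $e_1^2=e_1$ and $e_1w=0$, we have $\mathcal W_a\mathcal W_b\subset\mathcal W_{a+b}$ whenever $a+b\le r-1$. Each $\mathcal W_a$ is invariant under $M$: this is clear for $a=0$, and for $a\ge1$ the space contains $u_0,u_1$ and is orthogonal to $u_r,u_{r+1}$. By induction on the tree, $\mathcal V_{r-1}\subset\mathcal W_{r-1}$. Every vector in $\mathcal W_{r-1}$ has equal last two coordinates.

So a tree that separates $K-1$ and $K$ has at least $r$ marks equal to $1$, or has some other mark. By Lemma \ref{lem:monomial}, $\Delta^2\le C(\rho_1^r+D/n)$. Since $D^2/n\le d$, Theorem \ref{thm:full} gives the lower bound on the risk.

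\paragraph{At most $r$ marks separate every pair.}
The space $\mathcal V_1$ contains $\one$ and $e_1$, and hence $u_0$. Since $Mu_0=\eta u_0+\eta u_1/2$, it contains $u_1$, and hence $w$. So $\mathcal V_r$ contains $w,\dots,w^r$, and therefore $u_0,\dots,u_r$. The vector $Mu_r$ has a nonzero component along $u_{r+1}$, so $\mathcal V_r=\mathbb R^K$. As $M$ is invertible, every pair is separated by a tree with at most $r$ marks, all equal to $1$. By Lemma \ref{lem:monomial}, $\Delta^2\ge c\rho_1^r$. Since $n\min_k\rho_k=D$, Theorem \ref{thm:alg} gives the upper bound on the risk.

For fixed $\theta^*$, we have $D\asymp\sqrt n$ and $\E|\mathcal L|\asymp n\rho_1$. So $D\rho_1^r\to\infty$ if and only if $\E|\mathcal L|\gg n^{1-1/(2r)}$. \qed

\end{document}
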